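# A Short Analysis of Query by Committee for Linear Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Query By Committee* (QBC) asks for the label of an instance when two random consistent hypotheses disagree on it. Fine, Gilad-Bachrach and Shamir implemented this rule for linear separators by means of random walks in convex bodies. Their main theorem says that the resulting algorithms learn in polynomial time with a number of labels that is logarithmic in the inverse error. We give a short proof of this theorem for both algorithms, with their original parameters. The central step estimates in two ways the probability that a random hyperplane crosses the middle third of the segment between two random hypotheses. The proof needs no information gain theorem, VC theory or surface area estimate. It quotes only the Brunn–Minkowski inequality and the guarantees of the subroutines that the algorithms call.

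## 1 Introduction

A learner that sees a stream of free instances and pays for each label must decide which labels to buy. The QBC algorithm of Seung, Opper and Sompolinsky [SOS92] maintains the *version space*, the set of hypotheses consistent with the labels bought so far. For each instance it draws two hypotheses from this set, and buys the label if they disagree. It stops after a long run of agreements.

Fine, Gilad-Bachrach and Shamir [FGS] gave two polynomial time implementations for linear separators. QBC′ uses approximate volumes, and QBC″ uses approximate sampling. Their analysis has four main ingredients:

1. The lower bound of Freund, Seung, Shamir and Tishby [FSST97] on the expected information gain of a query, whose proof solves an extremal problem over convex bodies.
2. An extension to approximate filters of a second theorem of [FSST97], which converts information gain into a bound on the number of labels.
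3. An inequality between the volume and the inradius of a convex body, proved through surface areas.
4. A lower bound on the volume of the version space, obtained from Sauer's lemma.

The later work on QBC known to us builds on the first ingredient and does not shorten its proof. Gilad-Bachrach, Navot and Tishby [GNT05] make the sampling practical and add kernels. Tosh and Dasgupta [TD18] measure progress by the fraction of the version space that a query removes, as we do, but for linear separators they deduce the required lower bound from [FSST97]. Comparable label bounds are known for perceptron and margin based learners [DKM09, BBZ07, BL13], which are different algorithms.

### 1.1 Summary of Results

We prove the main theorem of [FGS] (Theorem 4 there for QBC″, and Theorem 7 for QBC′) without using any of the four ingredients. The first is replaced by a double counting argument (Lemma 1) and the second by Markov's inequality. The third is replaced by shrinking the version space towards a point (Lemma 3) and the fourth by a union bound.

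The same shrinking shows that the errors of the subroutines cause few useless queries (Lemma 2). This point needs an argument. The estimate in [FGS, Lemma 5] concerns the gain per *instance*, whereas a label bound needs the gain per *query*, and queries become rare as learning proceeds.

Several of our devices are borrowed. The treatment of the stopping rule follows [FSST97, FGS]. The Brunn–Minkowski inequality already underlies [FSST97], and our use of it for a tail estimate resembles Borell's lemma [Bor74]. The quantity $D$ below is the average diameter of [TD17]. Shrinking a body towards a point is a standard trick (see e.g. [BK99]), and the volume bound in terms of the margin appears in [GSS13]. We have not seen the middle third argument of Lemma 1, or this use of Lemma 2, elsewhere.

### 1.2 Notation

Let $n\ge2$ and let $B$ be the open unit ball of $\mathbb R^n$. As in [FGS], the target $c$ is uniform in $B$, and the instances are independent and uniform. Only their directions matter, so we place the instances on the unit sphere. A hypothesis $w$ labels $x$ by the sign of $\langle w,x\rangle$. Two hypotheses disagree with probability $d(w,w')=\angle(w,w')/\pi$.

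A version space is a nonempty set
$$V=\{w\in B:\langle a_i,w\rangle>0,\ i=1,\dots,k\},$$
where $a_i$ is the $i$-th queried instance times its label. An instance $x$ splits it into $V^\pm=\{w\in V:\pm\langle x,w\rangle>0\}$. Put
$$p(x)=\frac{\min(\mathrm{Vol}\,V^+,\mathrm{Vol}\,V^-)}{\mathrm{Vol}\,V},\qquad s(x)=2p(x)(1-p(x)),\qquad D=\mathbb E_x\,s(x).$$
We write $r(K)$ for the largest radius of an open ball in $K$, with $r(\emptyset)=0$. Time is counted in arithmetic operations.

### 1.3 Preliminary Observations

The exact QBC algorithm queries $x$ with probability $s(x)$. If $w,w'$ are independent and uniform in $V$, then
$$p\le s\le 2p,\qquad \mathbb E\,p\le D=\mathbb E\,d(w,w'),\qquad D>0. \tag{1}$$

For a unit vector $u$ and $t\ge0$ we have the standard estimate
$$\Pr_x[\,|\langle x,u\rangle|\le t\,]\le t\sqrt n. \tag{2}$$
Indeed, for $n=2$ and $t\le1$ the probability is $\frac2\pi\arcsin t\le t$. For $n\ge3$ the density of $\langle x,u\rangle$ is at most $\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))\le\sqrt{n/2\pi}$.

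A half ball of radius $\rho$ has inradius $\rho/2$. Hence
$$\tfrac12 r(V)\le\max\big(r(V^+),r(V^-)\big)\le\min\big(r(V),\tfrac12\big). \tag{3}$$

### 1.4 Quoted Results about Convex Bodies

**Theorem 1 (Brunn–Minkowski; see [Gar02]).** *For bounded convex sets $K,L\subset\mathbb R^n$ and $0<\lambda<1$,*
$$\mathrm{Vol}(\lambda K+(1-\lambda)L)\ge(\mathrm{Vol}\,K)^\lambda(\mathrm{Vol}\,L)^{1-\lambda}.$$

**Theorem 2 (The subroutines [LS93, GLS88]).** *Let $V$ be a version space with $k$ constraints, given together with a ball of radius $r$ inside it. Let $\eta,\beta\in(0,1)$.*

*(a) A point of $V$ whose law is within total variation distance $\eta$ of uniform can be drawn in time $\mathrm{Poly}(n,k,\log\frac1r,\log\frac1\eta)$.*

*(b) A positive number that lies in $(1\pm\eta)\mathrm{Vol}\,V$ with probability at least $1-\beta$ can be computed in time $\mathrm{Poly}(n,k,\log\frac1r,\frac1\eta,\log\frac1\beta)$.*

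*(c) The ellipsoid method maximizes a concave 1-Lipschitz function on $\overline B$ to within $\eta$, using $\mathrm{Poly}(n,\log\frac1\eta)$ operations and evaluations of the function and a supergradient.*

## 2 The Two Implementations of Query By Committee

We recall the algorithms of [FGS]. Both receive $\epsilon,\delta\in(0,1)$. *Stage $k$* is the part of the run during which exactly $k$ labels are known, and $V_k$ is its version space. Each round draws one instance and decides whether to query it. A query starts the next stage. If stage $k$ lasts $t_k$ rounds without a query, the algorithm outputs a point $h$ sampled from $V_k$ with accuracy $\delta/2$, and halts.[^1]

Both algorithms use a *radius test*. By convex programming they find balls of radii $r^\pm\ge0$ in $V^\pm$. The test passes if
$$\min(r^+,r^-)\ge\theta,\qquad\text{where }\ \theta=\frac{2\epsilon_k}{n}\max(r^+,r^-)^n .$$
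The radii are computed to within a factor of 4, except that a radius below the threshold need not be resolved. That is,
$$r^\pm\le r(V^\pm)\le4\max(r^\pm,\theta). \tag{4}$$
A query is made only if the test passes, and the ball on the surviving side is then stored. The initial ball is $B$. Thus the stored ball always has radius at least $r(V_k)/4$.

[^1]: The listing of QBC′ in [FGS] prints $\epsilon/2$ here. We use $\delta/2$, as its proof there does.

### 2.1 Using Volumes (QBC′)

The parameters are
$$\delta_k=\frac{3\delta}{4\pi^2(k+1)^2},\qquad\epsilon_k=\frac{\epsilon\delta_k}{96},\qquad t_k=\Big\lceil\frac{32\ln(2/\delta_k)}{\epsilon^2\delta_k^2(1-2\delta_k)}\Big\rceil .$$
If the radius test passes, the algorithm computes estimates $\zeta^\pm$ of $\mathrm{Vol}\,V^\pm$, each with relative error $\epsilon_k$ and failure probability $\delta_k$. It then queries with probability $2\zeta^+\zeta^-/(\zeta^++\zeta^-)^2$.

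### 2.2 Using Samples (QBC″)

The parameters are
$$\delta_k=\frac{3\delta}{\pi^2(k+1)^2},\qquad\epsilon_k=\frac{\epsilon\delta_k}{32},\qquad t_k=\Big\lceil\frac{8\ln(4/\delta_k)}{\epsilon\delta_k}\Big\rceil .$$
The algorithm samples two hypotheses independently from $V_k$ with accuracy $\epsilon_k$. It queries if they disagree on the instance and the radius test passes.

Both sets of parameters satisfy
$$\delta_k\le\frac{\delta}{3(k+1)^2},\qquad\sum_{k\ge0}\delta_k\le\frac\delta2,\qquad\epsilon_k\le\frac{\epsilon\delta_k}{32},\qquad e^{-4\epsilon_kt_k}\le\frac{\delta_k}4. \tag{5}$$

## 3 Bounds on the Cuts of a Version Space

In this section $V$ is any version space, $w,w'$ are uniform in $V$, and $x$ is uniform on the sphere, all independently. The first lemma says that a cut which separates two random hypotheses tends to be balanced.

**Lemma 1.** $\mathbb E\,p^2\ge2^{-10}D$.

*Proof.* Let $Y=\langle x,w\rangle$ and $Y'=\langle x,w'\rangle$. Let $A$ be the event that $-Y/Y'\in[\frac12,2]$, which says that the hyperplane $x^\perp$ crosses the middle third of the segment $[w,w']$. We bound $\Pr[A]$ from both sides.

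*From below.* Write $w=\rho u$ and $w'=\rho'u'$ with $u,u'$ unit vectors. Since $V$ is a cone intersected with $B$, the variables $\rho,\rho',u,u'$ are independent and $\Pr[\rho\le t]=t^n$ on $[0,1]$. If $\angle(u,u')=\varphi$, the middle third of $[u,u']$ subtends the angle $2\arctan(\frac13\tan\frac\varphi2)$. This is at least $\varphi/3$, by concavity of $\arctan$ on $[0,\infty)$. So the ratio $T=-\langle x,u\rangle/\langle x,u'\rangle$ lies in $[\frac12,2]$ with probability at least $D/3$.

Now $-Y/Y'=T\rho/\rho'$. The factor $\rho/\rho'$ lies in each of $[\frac12,1]$ and $[1,2]$ with probability $\frac12(1-2^{-n})\ge\frac38$. For every $T\in[\frac12,2]$, one of these two intervals keeps the product in $[\frac12,2]$. Hence $\Pr[A]\ge D/8$.

*From above.* Fix $x$. Let $K_t=\{v\in V:\langle x,v\rangle\le t\}$, and let $F(t)=\mathrm{Vol}\,K_t/\mathrm{Vol}\,V$ be the distribution function of $Y$. Replacing $x$ by $-x$ if necessary, we have $F(0)=p$. By convexity $\frac23K_{-t/2}+\frac13K_t\subseteq K_0$, so Theorem 1 gives
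$$F(-t/2)^{2/3}\,F(t)^{1/3}\le p\qquad\text{for all real }t .$$
On $A$, either $Y\le-Y'/2$ or $Y'\le-Y/2$, according to which of $Y,Y'$ is negative. Since $F$ is continuous, $F(Y')$ is uniform on $(0,1)$. Therefore
$$\Pr[A\mid x]\le2\,\mathbb E\,F(-Y'/2)\le2p^{3/2}\,\mathbb E\,F(Y')^{-1/2}=4p^{3/2}.$$

The two bounds, the Cauchy–Schwarz inequality and (1) give
$$(D/32)^2\le(\mathbb E\,p^{3/2})^2\le\mathbb E\,p\cdot\mathbb E\,p^2\le D\cdot\mathbb E\,p^2.\qquad\square$$

The next two lemmas are proved by shrinking $V$ towards a point.

**Lemma 2.** $\Pr[p>0]\le63\,n^{3/2}D$.

*Proof.* Let $u\in\overline V$ be a unit vector and put $v=(1-\frac1n)w+\frac1nu$. This point is uniform on a subset of $V$ of relative volume $(1-\frac1n)^n\ge\frac14$. Hence $\mathbb E\,d(w',v)\le4D$, and $\mathbb E\,d(w,v)\le5D$ by the triangle inequality. The component of $v$ orthogonal to $w$ has length $\frac1n\sin\angle(w,u)$, and $|v|\le1$. So $\angle(w,v)\ge\frac1n\sin\angle(w,u)$, which gives
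$$\mathbb E_w\sin\angle(w,u)\le5\pi nD .$$

If $p(x)>0$, we can choose such a $u$ orthogonal to $x$, and then $|\langle x,w/|w|\rangle|\le\sin\angle(w,u)$. By Markov's inequality, for each such $x$ we have $|\langle x,w/|w|\rangle|\le10\pi nD$ with probability at least $\frac12$ over $w$. Averaging over $x$ and applying (2) for each $w$, we get $\frac12\Pr[p>0]\le10\pi n^{3/2}D$. $\square$

**Lemma 3.** *For every $x$, both $r(V^+)$ and $r(V^-)$ are at least $p(x)\,r(V)/(2n)$.*

*Proof.* Assume $p>0$. Let $z$ be the center of a largest ball in $V$, and let $0<\lambda<p/n$. Every point of $(1-\lambda)V+\lambda z$ is the center of a ball of radius $\lambda r(V)$ in $V$. This set has relative volume $(1-\lambda)^n>1-p$, so it meets both $V^+$ and $V^-$. Each of them therefore contains a half ball of radius $\lambda r(V)$. Let $\lambda\to p/n$. $\square$

Finally we check that the radius test is efficient, using the same convex program as [FGS].

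**Lemma 4.** *In stage $k$, given $0<r\le r(V)$, put $\tau=\frac{2\epsilon_k}n(r/4)^n$. Balls satisfying (4), with $\theta\ge\tau$, can be found in time $\mathrm{Poly}(n,k,\log\frac1\tau)$.*

*Proof.* The number $r(V^\pm)$ is the maximum over $z\in\overline B$ of
$$\min\big(1-|z|,\ \langle a_1,z\rangle,\dots,\langle a_k,z\rangle,\ \pm\langle x,z\rangle\big).$$
This function is concave and 1-Lipschitz, and vanishes at $0$. Theorem 2(c) gives centers and radii $r^\pm\ge0$ with $r^\pm\ge r(V^\pm)-\tau$. By (3), $\max(r^+,r^-)\ge r/2-\tau\ge r/4$. Hence $\theta\ge\tau$ and $r(V^\pm)\le r^\pm+\theta$. $\square$

## 4 Deriving the Main Theorem

**Theorem 3 ([FGS, Theorems 4 and 7]).** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $\epsilon,\delta\in(0,1)$. Run QBC′ or QBC″ on a uniformly chosen target $c$, and put*
$$k_0=\Big\lceil Cn\ln\frac n{\epsilon\delta}\Big\rceil,\qquad m_0=t_0+\dots+t_{k_0-1}.$$
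*With probability at least $1-\delta$ over the target, the instances and the internal randomness, the algorithm*

- *draws at most $m_0=\mathrm{Poly}(n,1/\epsilon,1/\delta)$ instances,*
- *asks for $k<k_0=O(n\log\frac{m_0}\delta)$ labels,*
- *runs in time $m_0\times\mathrm{Poly}(n,k,1/\epsilon,1/\delta)$, and*
- *outputs a hypothesis $h$ with $d(c,h)\le\epsilon$.*[^2]

[^2]: Displays (11) and (47) of [FGS] print $1-\delta$ for the probability of error. Their proofs, like ours, bound it by $\delta$.

*Proof.* The stated sizes of $m_0$ and $k_0$ follow from $n/\epsilon\le m_0\le(k_0/\epsilon\delta)^{O(1)}$.

Condition on the run up to the start of stage $k$, and let $p,s,D$ refer to $V_k$. The rounds of the stage are independent repetitions of one experiment, which draws $x$ and queries it with some probability $q(x)$. Lemma 5 in Appendix A checks, from Lemma 3, that both algorithms satisfy
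$$\tfrac34(s-16\epsilon_k)\ \le\ q\ \le\ 2s+\delta_k\mathbf 1[p>0]. \tag{6}$$

*Correctness.* If $D>22\epsilon_k$, then $\mathbb E\,q>4\epsilon_k$ by (6), so the algorithm halts in this stage with probability at most $e^{-4\epsilon_kt_k}\le\delta_k/4$. By (5), the probability that it ever halts in such a stage is at most $\delta/8$.

Suppose it halts in a stage with $D\le22\epsilon_k$. Condition on the instances, coins and labels seen before $h$ is drawn. The targets that produce these labels are, up to a null set, the points of $V_k$. So $c$ is uniform in $V_k$. The output $h$ is independent of $c$ and within $\delta/2$ of uniform. By (1), (5) and Markov's inequality,
$$\Pr[d(c,h)>\epsilon]\le\frac D\epsilon+\frac\delta2\le\frac{3\delta}4 .$$
In total, the probability of outputting a hypothesis with error above $\epsilon$ is at most $7\delta/8$.

*Sample complexity.* Fix any target $c\ne0$. For $k\ge10n$, (5) gives $\delta_k\le1/(300n^2)$ and $16\epsilon_k\le2^{-11}$. By (6), (1) and Lemmas 1 and 2,
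$$\mathbb E\,q\le2D+63n^{3/2}\delta_kD\le3D,\qquad\mathbb E[pq]\ge\tfrac34\big(\mathbb E\,p^2-2^{-11}\mathbb E\,p\big)\ge3\cdot2^{-13}D .$$
Given that the stage ends with a query, the queried instance has density $q/\mathbb E\,q$. So its expected value of $p$ is at least $g=2^{-13}$. Whatever the label is, the query removes at least a fraction $p$ of the volume. Let $Z_k=\mathrm{Vol}\,V_k/\mathrm{Vol}\,B$ if stage $k$ is reached, and $Z_k=0$ otherwise. We have shown that $\mathbb E\,Z_{k+1}\le(1-g)\,\mathbb E\,Z_k$ for $k\ge10n$. Hence
$$\mathbb E\,Z_{k_0}\le e^{-g(k_0-10n)}. \tag{7}$$

On the other hand, the version space is unlikely to become very small. Put $\gamma=\delta/(16m_0\sqrt n)$. Let $G$ be the event that each of the first $m_0$ instances of the stream satisfies $|\langle x,c/|c|\rangle|>\gamma$. By (2), $G$ fails with probability at most $\delta/16$. The stages before $k_0$ use at most $m_0$ instances. So on $G$,
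$$\text{every }V_k\text{ reached with }k\le k_0\text{ contains the ball of radius }\tfrac\gamma2\text{ around }\tfrac c{2|c|}. \tag{8}$$
By (7), (8) and Markov's inequality,
$$\Pr[G\text{ holds and stage }k_0\text{ is reached}]\le(2/\gamma)^n\,e^{-g(k_0-10n)}.$$
Write $L=\ln\frac n{\epsilon\delta}\ge\ln2$. Then $\ln(2/\gamma)=O(L+\ln C)$, while $gk_0\ge gCnL$. The right side is therefore at most $\delta/16$ for a large enough absolute constant $C$.

Thus, with probability at least $1-\delta/8$, the event $G$ holds and the algorithm halts with fewer than $k_0$ labels and at most $m_0$ instances.

*Computational complexity.* On this last event, (8) shows that the stored radius is always at least $\gamma/8$, and $\log(1/\gamma)=O(L)$. The number $\tau$ of Lemma 4 then satisfies $\log(1/\tau)=O(nL)$. The sampler starts from the stored ball, and the volume routine is called only with radii $r^\pm\ge\theta\ge\tau$. By Theorem 2 and Lemma 4, each round and the final draw take time $\mathrm{Poly}(n,k,1/\epsilon,1/\delta)$.

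The total probability of failure is at most $7\delta/8+\delta/8=\delta$. $\square$

## 5 The Distributional Assumptions Revisited

The prior on $c$ was used only for correctness. The bounds on instances, labels and time hold for every fixed target.

The proof also covers instances whose density, relative to the uniform distribution, lies between $\lambda$ and $1/\lambda$ for some $\lambda\in(0,1]$. Define $d$ and $D$ using this density. The expectation of a nonnegative function changes by at most a factor $1/\lambda$ in either direction. So Lemmas 1 and 2 hold with constants $2^{-10}\lambda^2$ and $63\lambda^{-2}$, and (2) holds with $t\sqrt n/\lambda$. The other lemmas do not involve the distribution. Replacing $10n$, $g$ and $\gamma$ by $\lceil10n/\lambda\rceil$, $\lambda^2g$ and $\lambda\gamma$ proves Theorem 3 with $C$ depending on $\lambda$.

## 6 Conclusions and Further Research

The saving of labels by QBC for linear separators comes down to the inequality $\mathbb E\,p^2\ge2^{-10}D$. This inequality also reproves that exact QBC has an information gain bounded below independently of the dimension. The binary entropy satisfies $\mathcal H(p)\ge2p$ on $[0,\frac12]$, so the expected gain per query is $\mathbb E[s\,\mathcal H(p)]/D\ge2^{-9}$ bits.

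This constant is much smaller than the one given by the extremal analysis of [FSST97]. The loss affects only the absolute constant in Theorem 3. It would be interesting to know whether an equally short argument gives a nearly sharp value.

## A A Lemma for QBC′ and QBC″

**Lemma 5.** *Both algorithms satisfy (6), in every stage and for every instance.*

*Proof.* Suppose the radius test fails, say $r^+<\theta$. Then $q=0$. By (3) and $n\ge2$ we have $\max(r^+,r^-)^n\le r(V)/2$. Lemma 3 and (4) give
$$\frac{p\,r(V)}{2n}\le r(V^+)\le4\theta\le\frac{4\epsilon_k\,r(V)}n .$$
Hence $s\le2p\le16\epsilon_k$, and (6) holds.

Suppose the test passes. By (3) and (4) we have $\theta>0$, so both sides contain a ball and $p>0$.

In QBC″, the probability $a$ that a sampled hypothesis lies on the smaller side is within $\epsilon_k$ of $p$. Since $q=2a(1-a)$, we get $|q-s|\le2\epsilon_k$. This implies (6), because $2\epsilon_k\le\delta_k$.

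In QBC′, both volume estimates are accurate with probability at least $1-2\delta_k\ge\frac{11}{13}$. In that case $2\zeta^+\zeta^-/(\zeta^++\zeta^-)^2$ is within a factor $\big(\frac{1+\epsilon_k}{1-\epsilon_k}\big)^2<1.01$ of $s$. Otherwise it lies in $[0,\frac12]$. Hence $\frac34s\le q\le2s+\delta_k$. $\square$
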